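# Upper and Lower Bounds on the Accuracy Exponent for Globally Minimizing Monotone Functions of Minimax Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $\Phi(r_1(x),\dots,r_q(x))$ over a polytope. Each $r_j$ is a normalized maximum of $p$ linear ratios, and $\Phi$ is a fixed nonconstant, nondecreasing, Lipschitz function that is semialgebraic over $\mathbb Q$. We attach an integer $\nu$ to $\Phi$ and give an image space branch-and-bound algorithm that finds an $\epsilon$-optimal solution with $O(\epsilon^{-\nu}\log(1/\epsilon))$ linear programs. When $p$ is part of the input, the exponent $\nu$ is optimal. For $\nu\ge1$ and every fixed $p\ge3$, the optimal exponent lies strictly between $\nu/2$ and $\nu$. It is at least $\nu(1-Cp^{-1/3})$ and at most $\nu-1/(pq+1)$. The lower bounds are unconditional for deterministic algorithms that access the polytope only by solving linear programs over it. Under the Strong Exponential Time Hypothesis they hold for all deterministic algorithms.

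**Key words:** *minimax linear fractional programming, global optimization, image space branch-and-bound algorithm, accuracy exponent, complexity lower bounds*

**Mathematics Subject Classification:** *90C26, 90C32, 90C60*

## 1 Introduction

The subject of this paper is the generalized minimax linear fractional programming problem

$$
\text{(GMLFP)}:\quad \mathrm{OPT}=\min_{x\in D}\ \Phi(r_1(x),\dots,r_q(x)),\qquad r_j(x)=\max_{1\le i\le p}\frac{f_{ji}(x)}{g_{ji}(x)},
$$

under the following standing assumptions.

**(A1)** The function $\Phi:[0,1]^q\to\mathbb R$ is fixed, nonconstant, nondecreasing and Lipschitz. Its graph is a semialgebraic set defined over $\mathbb Q$.

**(A2)** The input consists of a nonempty polytope $D\subset\mathbb R^n$, given by rational inequalities, and rational affine functions $f_{ji},g_{ji}$. On $D$ we have $1\le g_{ji}\le2$ and $0\le r_j\le1$.

A rational point of $D$ is *$\epsilon$-optimal* if its objective value is at most $\mathrm{OPT}+\epsilon$. A typical example is a sum of $q$ ratios, each evaluated in the worst of $p$ scenarios.

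For $q=1$ and $\Phi(y)=y$, this is the minimax linear fractional program. Jiao, Ma and Shang [9] solved it by branching in the image space of the ratios, with an iteration bound of order $\epsilon^{-p}$. That case is quasiconvex, so it can also be treated by bisection, by parametric methods [5] or by interior-point methods [16]. For other $\Phi$, such as the sum of two ratios, the problem is NP-hard [13]. Phuong and Tuy [18] handled increasing functions of ratios by monotonic optimization. Grids in the image space give approximation schemes for many related problems [6, 14, 17]. Their bounds are powers of $1/\epsilon$, and NP-hardness does not tell which power is necessary.

There are two natural candidates. If $\nu$ variables must be searched, a grid costs $\epsilon^{-\nu}$. A relaxation with second-order error would cost $\epsilon^{-\nu/2}$, the rate obtained by Vavasis [21] for quadratic programs with $\nu$ negative eigenvalues. The value of second-order bounds is well known [7], and Kannan and Barton [12] showed that some reduced-space bounding schemes have only first order. Such results concern particular relaxations and leave open whether a better method could restore the second-order rate.

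We answer this question for (GMLFP) with $p\ge3$. Define

$$
F=\{y\in[0,1]^q:\ \Phi(z)>\Phi(y)\text{ for all }z\in[0,1]^q\text{ with }z\ge y,\ z\ne y\},\qquad \nu=\dim F-1 .
$$

The maximum and the minimum have $\nu=0$. The sum of the $k$ largest coordinates has $\nu=k-1$. Every strictly increasing $\Phi$ has $\nu=q-1$. Under (A1) and (A2), the contributions are as follows.

1. One algorithm uses $O(\epsilon^{-\nu}\log(1/\epsilon))$ linear programs, uniformly in $p$. For $\nu\ge1$ and fixed $p$, a deleting rule based on dual multipliers lowers its exponent to $\nu-1/(pq+1)$ (Theorem 4.1).

2. For every $p\ge3$ there is a number $\beta_p>1/2$, independent of $\Phi$, such that no deterministic algorithm has exponent below $\nu\beta_p$. This is unconditional if $D$ is accessed only through linear programs (Theorem 5.6). It holds for arbitrary deterministic algorithms under the Strong Exponential Time Hypothesis, SETH (Theorem 5.7).

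3. We have $\beta_p\ge1-Cp^{-1/3}$ for an absolute constant $C$. In both models, $\nu$ is therefore the exact exponent when $p$ is unrestricted, and a constant number of ratios comes arbitrarily close to it.

The hard instances are self-similar. They combine geometric weights on lifted products, as in Matsui [13], with a way of comparing long digit strings in a fixed dimension. The construction for $p=3$ is a discrete relative of the vertical curves of Hausdorff dimension greater than two that Antonelli and Young [2] found in the Heisenberg group.

Section 2 reduces the problem to a search along curves. Section 3 gives the algorithm, and Section 4 bounds its cost. Section 5 constructs the hard instances and proves the lower bounds. Section 6 concludes.

## 2 Equivalent Problem and Its Linear Subproblems

Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, $e_j$ is a unit vector, and $\|\cdot\|$ is the maximum norm. We scale $\Phi$ so that its Lipschitz constant is at most $1$. For $y,z\in[0,1]^q$ and $\delta\ge0$, monotonicity then gives

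$$
z\le y+\delta\mathbf 1\quad\Longrightarrow\quad\Phi(z)\le\Phi(y)+\delta. \tag{2.1}
$$

Throughout, $0<\epsilon\le1/2$ is rational. We use standard facts on semialgebraic sets from [3, 4]. Put $F_\lambda=\{y\in F:\Phi(y)=\lambda\}$.

**Lemma 2.1.** *Let $\Phi(0)\le\lambda<\Phi(\mathbf 1)$. Then $F_\lambda\neq\emptyset$, and $\mathrm{OPT}\le\lambda$ if and only if the following system has a solution:*

$$
\text{(EP)}:\quad t\in F_\lambda,\quad x\in D,\quad f_{ji}(x)\le t_jg_{ji}(x)\ \text{ for all }j,i.
$$

*Proof.* Every point of the nonempty compact set $\{\Phi\le\lambda\}$ lies below a maximal point $t$ of that set. Since $t\ne\mathbf 1$, continuity forces $\Phi(t)=\lambda$, and so $t\in F_\lambda$. The inequalities in (EP) say that $r(x)\le t$. Both directions follow. $\square$

In particular, $\nu\ge0$. For all but finitely many $\lambda$ we have $\dim F_\lambda\le\nu$. Call these levels *regular*. If $\nu=0$, the sets $F_\lambda$ at regular levels have a bounded number of points. Otherwise we cover them by curves.

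**Lemma 2.2.** *Let $\nu\ge1$, and let $\lambda\in(\Phi(0),\Phi(\mathbf 1))$ be rational and regular. One can list $O(\epsilon^{1-\nu})$ curves $t:[0,1]\to\mathbb R^q$ with the following properties.*

1. *Both $t$ and $t'$ are $1$-Lipschitz.*
2. *Every point of $F_\lambda$ lies below a point of some curve.*
3. *Every point of a curve has the form $y+\epsilon\mathbf 1$ with $\Phi(y)=\lambda$.*

*The implied constant depends only on $\Phi$. At rational arguments the curves can be evaluated in time polynomial in the number of bits given and requested.*

*Proof.* We use the Yomdin–Gromov theorem for families [19, Section 5]. It states that each nonempty member of a semialgebraic family of subsets of $[0,1]^q$, of dimension at most $\nu$, is the union of the images of a bounded number of $C^2$ maps on $(0,1)^\nu$. Their partial derivatives of orders one and two are bounded by $1$, and the maps depend semialgebraically on the parameter.

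Apply this to the regular sets $F_\lambda$, working over the real algebraic numbers. The maps are then given by fixed formulas and can be evaluated in polynomial time [3]. In each map, fix the last $\nu-1$ arguments on a grid of mesh $\epsilon/\nu$. Extend to $[0,1]$ in the first argument by continuity, and add $\epsilon\mathbf 1$. The derivative bounds give properties 1 and 2, and property 3 holds by construction. $\square$

To *test* a point $t\in\mathbb R^q$, choose a rational $\hat t$ with $\|\hat t-t\|\le\epsilon/2$ and solve

$$
\text{(LP)}:\quad \min\{\delta:\ x\in D,\ f_{ji}(x)-\hat t_jg_{ji}(x)\le\delta\ \text{ for all }j,i\}.
$$

The test *succeeds* if the value is at most $2\epsilon$. The solution then satisfies $r(x)\le t+3\epsilon\mathbf 1$.

If the test fails, the optimal multipliers $\xi=(\xi_{ji})$ are nonnegative and sum to $1$. Since $g_{ji}\le2$, they satisfy

$$
\sum_{j,i}\xi_{ji}\bigl(f_{ji}(x)-t_jg_{ji}(x)\bigr)>\epsilon\qquad\text{for all }x\in D. \tag{2.2}
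$$

## 3 Algorithm and Its Convergence Analysis

### 3.1 Branching and deleting rules

Fix a curve from Lemma 2.2. We branch by bisecting intervals of its parameter $s$. Let $\mu\le1$ be a power of two within a factor $2$ of $\epsilon^{1/(pq+1)}$. Let $h$ be the largest power of two not exceeding $\epsilon/(4\mu)$.

If the test at $t(s)$ fails with multipliers $\xi$, the *colour* of $s$ is

$$
\Bigl(\lfloor s/\mu\rfloor,\ \bigl(\lfloor pq\,\xi_{ji}/\mu\rfloor\bigr)_{j,i}\Bigr).
$$

The deleting rule is: *among the active intervals whose right endpoints have the same colour, keep only the leftmost.* The next lemma justifies it.

**Lemma 3.1.** *Suppose that $x^*\in D$ and $r(x^*)\le t(s^*)$.*

1. *If the test at $t(s)$ fails, then $|s-s^*|>\epsilon/2$.*
2. *If the tests at $t(s_1)$ and $t(s_2)$ fail, $s_1\le s^*\le s_2$, and $s_1,s_2$ have the same colour, then $s_2-s^*>h$.*

*Proof.* For $d\in\mathbb R^q$, write $[\xi,d]=\sum_{j,i}\xi_{ji}g_{ji}(x^*)d_j$. Then $|[\xi,d]|\le2\|\xi\|_1\|d\|$. By (2.2), a failed test at $t(s)$ gives

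$$
[\xi,\ t(s^*)-t(s)]>\epsilon .
$$

This proves the first assertion.

For the second, let $\xi^1,\xi^2$ be the two multiplier vectors, and put

$$
d^1=\frac{t(s^*)-t(s_1)}{s^*-s_1},\qquad d^2=\frac{t(s_2)-t(s^*)}{s_2-s^*}.
$$

Then $[\xi^1,d^1]>0$ and $[\xi^2,d^2]<-\epsilon/(s_2-s^*)$. Equality of the colours gives $\|\xi^1-\xi^2\|_1\le\mu$ and $s_2-s_1\le\mu$. Each of $d^1,d^2$ is an average of $t'$ over a subinterval of $[s_1,s_2]$, so $\|d^1-d^2\|\le\mu$. Hence

$$
\frac{\epsilon}{s_2-s^*}<[\xi^1-\xi^2,d^1]+[\xi^2,d^1-d^2]\le4\mu. \qquad\square
$$

The point $s_1$ need not be adjacent to the deleted interval, and nothing is assumed about how the multipliers vary with $s$.

### 3.2 Image space branch-and-bound algorithm

**Step 1.** Choose $\bar x\in D$. Set $LB=\Phi(0)$ and $UB=\Phi(\mathbf 1)$.

**Step 2.** If $UB-LB\le\epsilon$, return $\bar x$. Otherwise choose a regular rational $\lambda$ with $O(\log(1/\epsilon))$ bits in the middle third of $[LB,UB]$.

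**Step 3.** If $\nu=0$, test every point of $F_\lambda$. If $\nu\ge1$, process each curve of Lemma 2.2 as follows, starting from the partition of $[0,1]$ into active intervals of length $h$.

- Test the curve at the right endpoint of every active interval.
- If the intervals have length at most $\epsilon/2$, go to the next curve.
- Otherwise apply the deleting rule, bisect the remaining intervals, and repeat.

As soon as a test succeeds, store its solution as $\bar x$, set $UB=\lambda$, and return to Step 2.

**Step 4.** If every test has failed, set $LB=\lambda$ and return to Step 2.

### 3.3 Convergence analysis

**Theorem 3.2.** *The algorithm stops after $O(\log(1/\epsilon))$ levels $\lambda$ and returns a $5\epsilon$-optimal solution.*

*Proof.* Each level reduces $UB-LB$ to at most two thirds of its value. By Lemma 2.2 and (2.1), a successful test gives $\Phi(r(\bar x))\le UB+4\epsilon$. It remains to show that Step 4 preserves $LB\le\mathrm{OPT}$.

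Suppose that $\mathrm{OPT}\le\lambda$ and all tests fail. If $\nu=0$, Lemma 2.1 contradicts (2.2). If $\nu\ge1$, Lemmas 2.1 and 2.2 give $x^*\in D$ and a curve with $r(x^*)\le t(s^*)$. By Lemma 3.1(2), an active interval containing $s^*$ is never deleted. In the last round its right endpoint is within $\epsilon/2$ of $s^*$, which contradicts Lemma 3.1(1). $\square$

## 4 Computational Complexity Analysis

Let $L$ be the binary length of the input, including $\epsilon$.

**Theorem 4.1.** *Under (A1) and (A2), an $\epsilon$-optimal solution can be found with*

$$
O\bigl(\epsilon^{-\nu}\log(1/\epsilon)\bigr)
$$

*linear programs, where the constant depends only on $\Phi$. If $\nu\ge1$, their number is also*

$$
O\bigl(\epsilon^{-\nu+1/(pq+1)}\log^2(1/\epsilon)\bigr),
$$

*where the constant depends only on $\Phi$ and $p$. The running time is at most $L^{O(1)}$ times either bound.*

*Proof.* Run the algorithm with tolerance $\epsilon/5$, which affects only constants. For $\nu=0$ there are $O(1)$ tests at each level.

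Let $\nu\ge1$ and consider one curve at one level. All tested intervals are dyadic and have length $\Omega(\epsilon)$, so there are $O(1/\epsilon)$ tests.

For the second bound, the first round has $1/h=O(\mu/\epsilon)$ tests. The multipliers lie in a simplex of dimension $pq-1$, so there are $O(\mu^{-pq})$ colours. Each later round has at most two intervals for each colour. The number of tests is therefore

$$
O\bigl(\mu/\epsilon+\mu^{-pq}\log(1/\epsilon)\bigr)=O\bigl(\epsilon^{-1+1/(pq+1)}\log(1/\epsilon)\bigr).
$$

Multiply by $O(\epsilon^{1-\nu})$ curves and $O(\log(1/\epsilon))$ levels. Every linear program has size polynomial in $L$, and the deleting rule is carried out by sorting. $\square$

**Remark 4.2.** For fixed $p$, arbitrary positive denominators cost only a polynomial factor. Cut $D$ into polynomially many pieces on which each denominator varies by a factor of at most $2$. Then rescale each numerator and its denominator together.

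## 5 Hard Test Problems and Lower Bounds

Assume from now on that $\nu\ge1$ and $p\ge3$.

### 5.1 Comparison tables

**Definition 5.1.** A *comparison table of width $d$* consists of a power of two $B$, a rational $\rho\in(0,1/2]$ with $\rho^2B>4$, and maps $u,v:\{0,\dots,B-1\}\to\mathbb Q^d$ and $w:\{0,\dots,B-1\}\to\mathbb Q$. The matrix

$$
M(a,b)=\langle u(a),v(b)-v(a)\rangle+w(b)-w(a)
$$

must satisfy, for all digits $a\ne b$ and all digits $c,c'$,

- **(T1)** $(b-a)M(a,b)>0$;
- **(T2)** $|M(a,b)|\ge40\rho^2\max|M|$;
- **(T3)** $|M(a,b)|\ge40\rho\bigl(|\langle u(a)-u(b),v(c)\rangle|+|\langle u(c'),v(a)-v(b)\rangle|\bigr)$.

The *exponent* of the table is

$$
\beta=\frac{\log(B/2)}{\log(B/\rho^2)} .
$$

The condition $\rho^2B>4$ says exactly that $\beta>1/2$.

The first table is obtained by adding ever faster spirals, in the manner of Nash [15]; compare [2].

**Lemma 5.2.** *There is a comparison table of width $2$.*

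*Proof.* For smooth $u,v:[0,1]\to\mathbb R^2$ and $\Lambda>0$, put

$$
M(s,t)=\Lambda(t-s)+\int_s^t\langle u(s)-u(\eta),v'(\eta)\rangle\,d\eta .
$$

This has the form in Definition 5.1, with $w'=\Lambda-\langle u,v'\rangle$. The quotient $R(s,t)=M(s,t)/(t-s)$ extends continuously to $[0,1]^2$ and equals $\Lambda$ on the diagonal. Call $(u,v,\Lambda)$ *good* if $R>0$ and $|M|<2$ everywhere. The triple $(0,0,1)$ is good.

Given a good triple, choose $\omega$ large, put $A=\sqrt{\Lambda/\omega}$, and define

$$
\tilde u(t)=u(t)+A(\cos\omega t,\ \sin\omega t),\quad \tilde v(t)=v(t)+A(\sin\omega t,\ -\cos\omega t),\quad\tilde\Lambda=2\Lambda .
$$

The term of the integral that involves both spirals is $\Lambda\int_s^t(\cos\omega(\eta-s)-1)\,d\eta$. The two mixed terms are $O(A|t-s|)$ uniformly in $\omega$. For the mixed term containing the derivative of the spiral, this follows by integration by parts. Hence

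$$
\tilde R(s,t)=R(s,t)+\Lambda\,\frac{\sin\omega(t-s)}{\omega(t-s)}+O(\omega^{-1/2}).
$$

In a fixed strip around the diagonal, $R\ge\Lambda/2$, while the middle term is at least $-\Lambda/\pi$. Outside the strip, the middle term tends uniformly to zero. Also $\tilde M\to M$ uniformly. So the new triple is good for large $\omega$.

Eleven such steps give a good triple with $\Lambda=2048$. Let $B$ be a large power of $4$, put $\rho=3/\sqrt B$, and sample the functions at the points $a/B$.

Property (T1) follows from $R>0$. The right side of (T2) is at most $720/B$. For distinct sample points, $|M|\ge1024/B$ in a fixed strip around the diagonal, and $|M|$ is bounded away from zero outside it. Thus (T2) holds for large $B$. In (T3), the left side is at least $(\min R)|t-s|$ and the right side is $O(\rho|t-s|)$. All inequalities are strict for large $B$, so the sampled values can be made rational. $\square$

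The second table uses the standard low-rank approximation of the greater-than matrix; see [1].

**Lemma 5.3.** *For every integer $\kappa\ge20$ there is a comparison table of width $O(\kappa^3)$ with $\beta\ge1-19/\kappa$.*

*Proof.* Let $B=2^\kappa$ and regard the digits as the leaves of a binary tree. Index coordinates by the non-root nodes. Let $v^0(b)$ be the indicator of the path to $b$. Let $u^0(a)$ be $+1$ on right siblings of nodes on the path to $a$, $-1$ on left siblings of such nodes, and $0$ elsewhere. These vectors have Euclidean length $\sqrt\kappa$, and

$$
\langle u^0(a),v^0(b)\rangle=\operatorname{sgn}(b-a).
$$

By the Johnson–Lindenstrauss lemma [10], any $2B$ unit vectors can be mapped into dimension $O(\delta^{-2}\log B)$ with all inner products preserved to within $\delta$. Take $\delta=1/(5\kappa)$, rescale, and round. This gives rational vectors in dimension $O(\kappa^3)$ with

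$$
|\langle u(a),v(b)\rangle-\operatorname{sgn}(b-a)|\le1/4\qquad\text{for all }a,b.
$$

Put $w=0$ and $\rho=1/400$, so that $\rho^2B>4$. For $a\ne b$ we have $1/2\le\operatorname{sgn}(b-a)M(a,b)\le3/2$, and the bracket in (T3) is at most $5$. Hence (T1)–(T3) hold. Finally,

$$
\beta=\frac{\kappa-1}{\kappa+\log_2160000}\ge1-\frac{19}{\kappa}. \qquad\square
$$

Zero coordinates can be added to any table. For each $p\ge3$, these lemmas thus supply a table of width $p-1$ whose exponent $\beta_p$ satisfies

$$
\beta_p>1/2,\qquad \beta_p\ge1-Cp^{-1/3}. \tag{5.1}
$$

We fix this table.

### 5.2 A patch of a level set

**Lemma 5.4.** *After renumbering the coordinates, there are constants $c_0,\delta_0>0$, an algebraic number $\lambda$, and an analytic map*

$$
y(s)=\bigl(y_1^0+s_1,\dots,y_\nu^0+s_\nu,\ \chi_{\nu+1}(s),\dots,\chi_q(s)\bigr),\qquad\|s\|<\delta_0,
$$

*into $[0,1]^q$, with algebraic Taylor coefficients at $0$, such that*

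$$
\Phi(y(s))=\lambda,\qquad \Phi(y(s)+\delta e_j)\ge\lambda+c_0\delta\quad(j\le\nu,\ 0\le\delta\le\delta_0). \tag{5.2}
$$

*Each coordinate of $y(s)$ either takes its values in $(0,1)$ or is identically $0$ or $1$.*

*Proof.* All choices below can be made over the real algebraic numbers. Stratification gives a relatively open subset $F'$ of $F$ that is a semialgebraic analytic manifold of dimension $\nu+1$. We may take it inside the relative interior of one face of the cube, with $\Phi|_{F'}$ analytic and of constant rank.

Consider the points of $F'$ that have a tangent vector $d\ge0$, $d\ne0$, along which the derivative of $\Phi|_{F'}$ is nonpositive. They form a semialgebraic set. If this set had interior in $F'$, semialgebraic choice would give a smooth field of such vectors on an open subset. Along an integral curve, the point would increase coordinatewise while $\Phi$ did not increase. This contradicts the definition of $F$.

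We may therefore choose an algebraic point $y^0\in F'$ outside that set. There are then a neighbourhood $O$ of $y^0$ and a constant $c_0>0$ such that

$$
y,y'\in F\cap O,\quad y\le y'\quad\Longrightarrow\quad\Phi(y')-\Phi(y)\ge c_0\|y'-y\|. \tag{5.3}
$$

Indeed, otherwise normalized secants would converge to a tangent vector of the excluded kind at $y^0$.

Put $\lambda=\Phi(y^0)$. By constant rank, the level set in $F'$ contains a semialgebraic analytic $\nu$-manifold through $y^0$. Locally it is a graph over $\nu$ coordinates. This defines $y(s)$, and $0<y_j^0<1$ for $j\le\nu$.

Let $j\le\nu$ and $z=y(s)+\delta e_j$. Choose a maximal point $y'\ge z$ of $\{\Phi\le\Phi(z)\}$. Then $\Phi(y')=\Phi(z)$ and $y'\in F$. As $(s,\delta)\to0$, every limit point of $y'$ lies above $y^0$ and has value $\lambda$, so it equals $y^0$. Hence $y'\in O$ for small $s$ and $\delta$, and (5.3) gives (5.2). $\square$

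### 5.3 The test problems

Fix an integer $H\ge2$. Let $m_0$ be large, and put $m=Hm_0$ and $\tau=\rho^2/B$. Constants below may depend on $\Phi$, the table and $H$, but not on $m_0$.

A *position* is a pair $(j,l)$ with $1\le j\le\nu$ and $m_0<l\le m$. An *array* assigns a digit from $\{0,\dots,B-1\}$ to each position. A *word* is an array whose digits all lie in $\{B/4,\dots,3B/4-1\}$. The number of words is

$$
N=(B/2)^{\nu(m-m_0)}=(\tau^m)^{-\nu\beta_p(1-1/H)}. \tag{5.4}
$$

Let $\zeta_1,\dots,\zeta_p\in\mathbb Q^{p-1}$ be the vertices of a simplex with $0$ in its interior. For an array $b$ and $j\le\nu$, define

$$
s_j(b)=\sum_lB^{-l}b_{jl}+\tfrac12B^{-m},\qquad V_j(b)=\sum_l\rho^lv(b_{jl}),
$$

$$
W_j(b)=\sum_l\rho^{2l}w(b_{jl})-\sum_{l<l'}\rho^{l+l'}\langle u(b_{jl}),v(b_{jl'})\rangle,
$$

$$
g_{ji}(b)=\tfrac32+W_j(b)+\langle\zeta_i,V_j(b)\rangle,\qquad f_{ji}(b)=\bigl(y_j^0+s_j(b)\bigr)g_{ji}(b).
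$$

For $j>\nu$, put $g_{ji}(b)=1$ and $f_{ji}(b)=P_j(s(b))$. Here $P_j$ is the Taylor polynomial of $\chi_j$ of degree $2H$, with coefficients rounded to $O(m)$ bits, so that

$$
|P_j-\chi_j|\le B^{-2m}\quad\text{on }[0,B^{-m_0}]^\nu .
$$

This is possible for large $m_0$, since the Taylor remainder is $O(B^{-(2H+1)m_0})$. If $\chi_j$ is identically $0$ or $1$, take $P_j=\chi_j$.

Let $z(b)\in\mathbb Q^{2pq}$ list all the $f_{ji}(b)$ and $g_{ji}(b)$. For any vector $z=(f_{ji},g_{ji})$ satisfying the bounds in (A2), let $\operatorname{val}(z)$ be $\Phi$ evaluated at the numbers $r_j=\max_if_{ji}/g_{ji}$.

Following Sherali and Adams [20], a *local distribution* assigns to every set of at most $2H$ positions a probability distribution on the word digits at those positions. These distributions must agree under marginalization. Every probability distribution on words gives an example.

Suppose that a function of $b$ is a sum of terms, each depending on at most $2H$ positions. Its expectation $\tilde E$ is defined term by term. This is independent of the representation, because functions have unique expansions in products of digit indicators once one indicator is omitted at each position. Every coordinate of $z(b)$ is such a sum.

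Call a local distribution *spread* if

$$
\sum_{j,l}\tilde E\,\mathbf 1[b_{jl}\ne a_{jl}]\ge\tfrac12\qquad\text{for every array }a.
$$

**Lemma 5.5.** *There is a rational $c>0$ such that, for all large $m_0$ and $\epsilon=c\tau^m$, the following hold.*

1. *For every local distribution, $\tilde Ez$ satisfies the bounds in (A2).*
2. *For every word $b$, $\operatorname{val}(z(b))\le\lambda+\epsilon$.*
3. *For every spread local distribution, $\operatorname{val}(\tilde Ez)\ge\lambda+4\epsilon$.*

*Proof.* The maximum absolute values of the terms in $s_j,V_j,W_j$ sum to $o(1)$ as $m_0\to\infty$. So the denominators of $\tilde Ez$ are $1$ or $3/2+o(1)$, and the ratios in block $j$ are $y_j(0)+o(1)$. If $y_j(0)\in\{0,1\}$, they equal it exactly. This proves assertion 1.

For a word $b$, the vector $r$ is within $B^{-2m}$ of $y(s(b))$. Since $B^{-2}<\tau/4$, assertion 2 follows for any fixed $c$.

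For assertion 3, let $\bar s=\tilde Es(b)\in(0,B^{-m_0})^\nu$. Let the array $a$ consist of the base-$B$ digits of the $\bar s_j$ at levels $m_0+1,\dots,m$. Then

$$
s_j(b)-\bar s_j=\sum_lB^{-l}(b_{jl}-a_{jl})+\sigma_j,\qquad|\sigma_j|\le\tfrac12B^{-m}, \tag{5.5}
$$

where $\sigma_j$ does not depend on $b$. Put

$$
\pi_{jl}=\tilde E\,\mathbf 1[b_{jl}\ne a_{jl}],\qquad\Sigma_j=\sum_l\tau^l\pi_{jl},\qquad\Sigma=\sum_j\Sigma_j .
$$

Spreadness gives $\Sigma\ge\tau^m/2$, and clearly $\Sigma=o(1)$.

*The blocks $j\le\nu$.* Fix $j$ and drop it from the notation for digits. The vector $U=\sum_l\rho^lu(a_l)$ is $o(1)$, so it is a convex combination $\sum_i\xi_i\zeta_i$. Set

$$
G(b)=\sum_i\xi_ig_{ji}(b)=\tfrac32+W_j(b)+\langle U,V_j(b)\rangle .
$$

The largest ratio is at least the ratio of the weighted sums. Since $\tilde E(s_j-\bar s_j)=0$, this gives

$$
r_j\ \ge\ y_j^0+\bar s_j+\frac{\tilde E\bigl[(s_j(b)-\bar s_j)(G(b)-G(a))\bigr]}{\tilde EG}. \tag{5.6}
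$$

Expanding the definitions yields $G(b)-G(a)=\sum_lK_l$, where

$$
K_l=\rho^{2l}M(a_l,b_l)+\sum_{l'>l}\rho^{l+l'}\Bigl(\langle u(a_l)-u(b_l),v(b_{l'})\rangle+\langle u(a_{l'}),v(b_l)-v(a_l)\rangle\Bigr).
$$

The quadratic part of $W_j$ was chosen so that every term of $K_l$ vanishes when $b_l=a_l$.

Write $M_l=|M(a_l,b_l)|$. By (T3), the term with index $l'$ has absolute value at most $\rho^{l+l'-1}M_l/40$. These bounds sum over $l'>l$ to at most $\rho^{2l}M_l/20$. Put

$$
X_l=\tau^l\,\tilde E\bigl[\,|b_l-a_l|\,M_l\bigr].
$$

Multiply (5.5) by $\sum_lK_l$, and split the products into three groups for each level $l$. Each individual product depends on at most three positions, so pointwise bounds on it can be used under $\tilde E$.

(a) By (T1), the product of $B^{-l}(b_l-a_l)$ with $K_l$ contributes at least $\frac{19}{20}X_l$.

(b) Consider the product of $K_l$ with $\sigma_j$ and the terms of (5.5) at levels $l'>l$. Since $b$ is a word, $|b_{l'}-a_{l'}|\le\frac34(B-1)$. The maximum absolute values of these terms therefore sum to at most

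$$
\tfrac34(B^{-l}-B^{-m})+\tfrac12B^{-m}\le\tfrac34B^{-l}.
$$

As $M_l\le|b_l-a_l|M_l$, this group contributes at least $-\frac34\cdot\frac{21}{20}X_l$.

(c) Consider the product of $B^{-l}(b_l-a_l)$ with $\sum_{l'>l}K_{l'}$. The maximum absolute values of the terms in this sum total at most $\frac{21}{20}\cdot\frac43\rho^{2l+2}\max|M|$. When $b_l\ne a_l$, (T2) gives $\rho^2\max|M|\le M_l/40$. This group contributes at least $-\frac{21}{20}\cdot\frac1{30}X_l$.

The three coefficients add up to $0.1275>1/8$. Let $c_1>0$ be the smallest absolute value of an off-diagonal entry of $M$. Then $X_l\ge c_1\tau^l\pi_{jl}$. Since $0<\tilde EG\le2$, inequality (5.6) gives

$$
r_j\ge y_j(\bar s)+\frac{c_1}{16}\Sigma_j\qquad(j\le\nu). \tag{5.7}
$$

*The blocks $j>\nu$.* Expand $P_j$ about $\bar s$. Its coefficients are bounded, and its linear part has expectation zero. Substitute (5.5) into the monomials of degree at least two.

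A product consisting only of factors $\sigma_k$ is at most $B^{-2m}$ in absolute value. In any other product, select a digit factor of smallest level, say at position $(k,l)$. Its absolute value is at most $B^{1-l}\mathbf 1[b_{kl}\ne a_{kl}]$. The possible choices for each remaining factor have total size $O(B^{-l})$, and there is at least one such factor. Therefore

$$
|r_j-\chi_j(\bar s)|=O\Bigl(B^{-2m}+\sum_{k,l}B^{-2l}\pi_{kl}\Bigr)=O(4^{-m_0}\Sigma), \tag{5.8}
$$

where we used $B^{-2}<\tau/4$ and $\Sigma\ge\tau^m/2$.

*The objective value.* Choose $j\le\nu$ with $\Sigma_j\ge\Sigma/\nu$. By (5.7) and (5.8),

$$
r\ge y(\bar s)+\frac{c_1\Sigma}{16\nu}e_j-O(4^{-m_0}\Sigma)\mathbf 1 .
$$

For large $m_0$, (2.1) and (5.2) now give

$$
\Phi(r)\ge\lambda+\frac{c_0c_1\Sigma}{32\nu}\ge\lambda+\frac{c_0c_1}{64\nu}\tau^m .
$$

Any positive rational $c\le c_0c_1/(256\nu)$ will do. $\square$

### 5.4 Lower bounds

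An *LP algorithm* is given $\Phi$, $\epsilon$ and the ratios, but not the inequalities of $D$. In each query it chooses a linear objective and linear constraints in $x$ and any auxiliary variables. This program is solved with the additional constraint $x\in D$. The answer is one of the following:

- an optimal solution, with optimal multipliers for the chosen constraints;
- multipliers proving infeasibility;
- a report of unboundedness.

The algorithm must succeed whichever correct answers it receives. Computation between queries is free, and the branching rule is unrestricted. The algorithm of Section 3 is of this type, and the relaxations in [9] are such queries.

**Theorem 5.6.** *Let $\Phi$ satisfy (A1), let $\nu\ge1$ and $p\ge3$, and let $\theta<\nu\beta_p$. No deterministic LP algorithm finds an $\epsilon$-optimal solution of every instance satisfying (A2) with $O(\epsilon^{-\theta})$ queries. This holds even for $n=2pq$.*

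*Proof.* We use a hiding-set argument, as in [11]. Choose $H$ with $\theta<\nu\beta_p(1-1/H)$, and take $\epsilon$ from Lemma 5.5. Let the numerators and denominators be the coordinates of $x\in\mathbb R^{2pq}$. Define

$$
D_0=\operatorname{conv}\bigl\{\tfrac12(z(b)+z(b')):\ b\ne b'\text{ words}\bigr\},\qquad D_b=\operatorname{conv}\bigl(D_0\cup\{z(b)\}\bigr).
$$

All these polytopes satisfy (A2). Every point of $D_0$ is the mean of $z$ under a distribution on words with no atom above $1/2$. Such a distribution is spread. Thus every point of $D_0$ has value at least $\lambda+4\epsilon$, whereas the optimum over $D_b$ is at most $\lambda+\epsilon$.

Run the algorithm on $D_0$. A returned feasible solution, or a report of unboundedness, remains valid for each $D_b$. Returned multipliers certify optimality or infeasibility through one affine inequality in $x$, possibly strict, that holds on $D_0$. The same answer is correct for $D_b$ whenever $z(b)$ satisfies that inequality. At most one $z(b)$ violates it, since the midpoint of any two lies in $D_0$.

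After fewer than $N$ queries, the whole transcript is therefore correct for some $D_b$. The output lies in $D_0$ and is not $\epsilon$-optimal for $D_b$. So at least $N$ queries are needed. By (5.4), $N$ grows faster than $\epsilon^{-\theta}$. $\square$

SETH [8] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n'$ variables has no deterministic algorithm running in time $O(2^{(1-\delta)n'})$. Under this hypothesis, reading the inequalities of $D$ does not improve on the bound.

**Theorem 5.7.** *Assume SETH. Let $\Phi$ satisfy (A1), let $\nu\ge1$ and $p\ge3$, and let $\theta<\nu\beta_p$. No deterministic algorithm finds an $\epsilon$-optimal solution of every instance satisfying (A2) in time $\epsilon^{-\theta}L^{O(1)}$.*

*Proof.* Suppose that such an algorithm exists, and choose $H$ with

$$
\gamma:=\frac{\theta}{\nu\beta_p(1-1/H)}<1 .
$$

Given a $k$-CNF formula with $n'$ variables, take the least sufficiently large $m_0$ with $N\ge2^{n'}$. Then $N=O(2^{n'})$ and $m=O(n')$. Let each position encode $\log_2(B/2)$ Boolean variables, adding dummy variables if needed. Words then correspond to truth assignments.

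Let $D$ be the polytope of consistent families of distributions on sets of at most $\max\{k,2H\}$ positions. Require in addition that, on the positions of each clause, all digit patterns falsifying that clause have probability zero. Use $\tilde Ef_{ji}$ and $\tilde Eg_{ji}$ as the numerators and denominators. They are linear functions on $D$.

For fixed $k$, the instance has polynomial size and is constructed in polynomial time. If $D$ is empty, the formula is unsatisfiable, and one linear program detects this. Otherwise (A2) holds by Lemma 5.5(1).

If the formula is satisfiable, the point mass at a satisfying word lies in $D$. Hence $\mathrm{OPT}\le\lambda+\epsilon$.

If the formula is unsatisfiable, every point of $D$ is spread. To see this, fix an array $a$. If $a$ is not a word, then at some position $b$ differs from $a$ with probability one. If $a$ is a word, it falsifies a clause, and on the positions of that clause $b$ differs from $a$ with probability one. In both cases $\sum_{j,l}\tilde E\,\mathbf 1[b_{jl}\ne a_{jl}]\ge1$. Hence $\mathrm{OPT}\ge\lambda+4\epsilon$.

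Comparing the value of an $\epsilon$-optimal solution with $\lambda+3\epsilon$ decides satisfiability. By (5.4), the total time is $2^{\gamma n'}$ times a polynomial in $n'$. Since $\gamma<1$ does not depend on $k$, this contradicts SETH. $\square$

Let $\theta_p(\Phi)$ be the infimum of the exponents attainable by deterministic algorithms. Count either the queries of LP algorithms or, assuming SETH, running time up to factors polynomial in $L$. Theorems 4.1, 5.6 and 5.7, together with (5.1), give the main result.

**Corollary 5.8.** *Assume (A1), (A2) and $\nu\ge1$. In either model, for every $p\ge3$,*

$$
\frac\nu2<\theta_p(\Phi)\le\nu-\frac1{pq+1},\qquad\theta_p(\Phi)\ge\nu\bigl(1-Cp^{-1/3}\bigr),
$$

*where $C$ is an absolute constant. In particular, $\theta_p(\Phi)\to\nu$ as $p\to\infty$. When $p$ is part of the input, the optimal exponent is exactly $\nu$.*

**Remark 5.9.** In the test problems, every block $j>\nu$ is a single affine function. Taking $\Phi(y)=y_1+y_2$ and $p=3$ shows that, in either model, the problem

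$$
\min_{x\in D}\ \max\left\{\frac{f_1(x)}{g_1(x)},\frac{f_2(x)}{g_2(x)},\frac{f_3(x)}{g_3(x)}\right\}+f_4(x),
$$

normalized as in (A2), has an optimal exponent in $(1/2,\,6/7]$. Adding one affine term to a minimax problem with three ratios thus produces an exponent that is neither the second-order one nor the grid one.

## 6 Conclusion

Under (A1) and (A2), the integer $\nu$ determines the cost of minimizing a monotone function of minimax linear ratios when their number is unrestricted. In the LP model, and in general under SETH, a first-order search of the level sets of $\Phi$ then has the optimal exponent. For $\nu\ge1$ and each fixed $p$, dual multipliers save a power of $\epsilon$. In the same two models, three ratios in each maximum already rule out the second-order rate.

The exact value of $\theta_p(\Phi)$ for fixed $p$ is not determined here. For fixed $\Phi$ with $\nu\ge1$, the saving $\nu-\theta_p(\Phi)$ lies between constant multiples of $p^{-1}$ and $p^{-1/3}$. The table of Lemma 5.2 gives an exponent only slightly above $1/2$, and the lower bounds do not cover $p\le2$. Any comparison table with a larger exponent would improve both lower bounds without further argument.

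## References

[1] N. Alon, T. Lee, A. Shraibman and S. Vempala, The approximate rank of a matrix and its algorithmic applications, in: *Proc. 45th ACM STOC*, 2013, pp. 675–684.

[2] G. Antonelli and R. Young, Vertical curves and vertical fibers in the Heisenberg group, preprint, 2024.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] J.P. Crouzeix, J.A. Ferland and S. Schaible, An algorithm for generalized fractional programs, *J. Optim. Theory Appl.* 47 (1985) 35–49.

[6] D. Depetrini and M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.* 128 (2011) 437–443.

[7] K. Du and R.B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* 5 (1994) 253–265.

[8] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001) 367–375.

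[9] H. Jiao, J. Ma and Y. Shang, Image space branch-and-bound algorithm for globally solving minimax linear fractional programming problem, *Pac. J. Optim.* 18 (2022) 195–212.

[10] W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984) 189–206.

[11] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Math. Program.* 154 (2015) 407–425.

[12] R. Kannan and P.I. Barton, Convergence-order analysis of branch-and-bound algorithms for constrained problems, *J. Global Optim.* 71 (2018) 753–813.

[13] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996) 113–119.

[14] S. Mittal and A.S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* 141 (2013) 103–120.

[15] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954) 383–396.

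[16] Yu.E. Nesterov and A.S. Nemirovskii, An interior-point method for generalized linear-fractional programming, *Math. Program.* 69 (1995) 177–204.

[17] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of Web sources, in: *Proc. 41st IEEE FOCS*, 2000, pp. 86–92.

[18] N.T.H. Phuong and H. Tuy, A unified monotonic approach to generalized linear fractional programming, *J. Global Optim.* 26 (2003) 229–259.

[19] J. Pila and A.J. Wilkie, The rational points of a definable set, *Duke Math. J.* 133 (2006) 591–616.

[20] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990) 411–430.

[21] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992) 279–311.
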